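# Clustering with One Round of Approximate Nearest Neighbour Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well $n$ points of an arbitrary metric space can be clustered through a $c$-approximate nearest neighbour (ANN) oracle that reports a neighbour and its distance. We give $n\cdot\mathrm{poly}(c,1/\epsilon,\log n)$ queries, chosen in advance and independently of $k$. With high probability, their answers determine for every $k$ a set of at most $k$ centers whose $k$-median cost is within a factor $(1+\epsilon)c$ of the best $k$ data points. This ratio uses exponential time after the queries. In polynomial time, any constant-factor algorithm for graphs with ratio $\alpha$ gives ratio $(1+\epsilon)\alpha c$. Conversely, ratio $(1-\epsilon)c$ requires $\Omega(k^2)$ queries, even adaptive ones. So for constant $c$ and large $k$, the threshold for nearly linear query complexity is exactly $c$. It is $2c$ if the optimum, but not the algorithm, may use centers outside the data. For $k$-means the thresholds are $c^2$ and $4c^2$. The algorithms are offline.

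## 1 Introduction

Large data sets are often accessed through a nearest neighbour index. Given a point, the index returns a stored point at most $c$ times farther than the nearest one. In many spaces this is much faster than exhaustive search, so it is natural to build other algorithms on top of it. For $k$-median clustering the gain could be large, since a constant-factor algorithm that only evaluates distances needs $\Omega(nk)$ evaluations (Mettu and Plaxton, 2004).

Ullah, Lang, Arora and Braverman (2023) asked whether one can cluster with provable guarantees when the geometry is seen only through ANN queries. They gave a streaming algorithm with $O(k\log(n/k))$ centers and a ratio polynomial in $c$. Reducing to $k$ centers takes time quadratic in that number. The index also changes as the algorithm runs, and their experiments suggest that the updates can cancel the gain from fast queries. Two questions remain. *How much accuracy must be lost by seeing the data only through the oracle?* And *do the queries need to depend on earlier answers?*

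We answer both for nearly linear query budgets and large $k$. Our contributions are as follows.

1. We reduce $k$-median in any metric space to $k$-median in a sparse graph, using one round of queries to static indexes. The reduction opens no extra centers and loses a factor $(1+\epsilon)c$. With an exact oracle it loses only $1+\epsilon$.
2. As a first step, we show that linking each point to a few neighbours in random samples gives a sparse graph that preserves the optimal cost, up to a factor $(2+\epsilon)c$, for all $k$ at once.
3. We show that both factors are optimal for algorithms with $o(k^2)$ queries, adaptive or not. For the second factor, the optimum may use centers outside the data.
4. All results extend to sums of $z$-th powers of distances for fixed $z\ge1$, which includes $k$-means.

Unlike the algorithm of Ullah et al., ours store the whole data set.

### 1.1 Prior Work

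Goel et al. (2001) reduced facility location, among other problems, to nearest neighbour search. Thorup (2004) gave a nearly linear time constant-factor algorithm for $k$-median in graphs. Dupré la Tour and Saulpic (2024) obtained constant factors in almost linear time in Euclidean space. Jiang et al. (2025) improved the trade-off to ratio $O(c^z)$ in time about $n^{1+1/c^2}$ by clustering a spanner. Czumaj et al. (2026) obtained constant factors with exactly $k$ centers in constantly many massively parallel rounds, also in Euclidean space. These results lose constant factors beyond the error of the search structure.

Andoni et al. (2026) build spanners of general metrics from batches of ANN queries, using a hashing step related to our Lemma 1. Spanners cannot give our results in general metrics: graphs of high girth force stretch $\Omega(\log n/\log\log n)$ with $n\,\mathrm{polylog}\,n$ edges.

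Several of our ingredients are known.

- Neighbour lists in samples of geometric rates appear in Cohen (1997) and Thorup and Zwick (2005).
- We obtain lists using superimposed codes (Kautz and Singleton, 1964) and the dyadic count-min sketch (Cormode and Muthukrishnan, 2005).
- Letting a point follow a cheaper neighbour is in the spirit of Mettu and Plaxton (2003).
- Sampling clients and capping their degrees resembles the coverage sketch of Bateni et al. (2017).
- Our coreset is a sensitivity sample (Feldman and Langberg, 2011), which Bansal et al. (2024) analyse on stable instances.
- The relation between cheaply removable centers and isolated ones was used by Fichtenberger et al. (2021).

Our lower bound is a standard hidden-set argument. A similar $\Omega(k^2)$ bound for a different oracle model appears in arXiv:2612.43001.

### 1.2 Overview of results

Definitions are in Section 2. Fix $z\ge1$. We write $\mathsf{OPT}_k$ for the optimum with centers among the data, and $\mathsf{OPT}^*_k$ for the optimum with centers anywhere in the space. The notation $\tilde O$ hides factors polynomial in $c$, $1/\epsilon$ and $\log n$.

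**Theorem 1** (Clustering). *Fix $\alpha\ge1$ and an $\alpha$-approximation algorithm $\mathcal A$ for clustering vertex-weighted graphs. For $c\ge1$ and $\epsilon\in(0,1]$, there is a randomized algorithm that makes $\tilde O(n)$ non-adaptive $c$-ANN queries, independent of $k$, to sets of total size $\tilde O(n)$. With probability $1-O(1/n)$, for every $k<n$ it computes from the answers at most $k$ data points of cost at most*
$$(1+\epsilon)\,\alpha\,c^z\,\mathsf{OPT}_k .$$
*Each $k$ takes $\tilde O(n)$ time and $O(\log n)$ calls to $\mathcal A$, on graphs with $\tilde O(n)$ edges and integer vertex weights of size $\tilde O(n^2)$.*

Exhaustive search has $\alpha=1$. Since $\mathsf{OPT}_k\le2^z\mathsf{OPT}^*_k$, it also gives ratio $(1+\epsilon)(2c)^z$ against $\mathsf{OPT}^*_k$. This last ratio is attained inside a single graph, whose shortest paths also assign every point to a center.

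**Theorem 2** (Neighbour graph). *For $c\ge1$ and $\epsilon\in(0,1]$, $\tilde O(n)$ non-adaptive $c$-ANN queries to sets of total size $\tilde O(n)$ yield a graph $H$ on the data with $\mathrm{poly}(c/\epsilon)\,n\log^3n$ edges. Each edge has length equal to the distance between its ends. With probability $1-O(1/n)$, for every $k<n$,*
$$\mathsf{OPT}_k\le\mathsf{OPT}_k(H)\le\big((2+\epsilon)c\big)^z\,\mathsf{OPT}^*_k .$$

**Theorem 3** (Lower bound). *Let $c\ge1$, $\epsilon\in(0,1)$, $k\ge10\lceil2/\epsilon\rceil^2$ and $n\ge k+\lceil2/\epsilon\rceil$. Consider a randomized, possibly adaptive algorithm that outputs at most $k$ data points. To achieve cost at most $(1-\epsilon)c^z\mathsf{OPT}_k$ with probability $1/2$ on every input, it needs $\Omega(k^2)$ $c$-ANN queries in the worst case. To achieve $(1-\epsilon)(2c)^z\mathsf{OPT}^*_k$, it needs $\Omega(\epsilon^2k^2)$.*

Thus, for constant $c$ and $k\ge n^{1/2+\Omega(1)}$, the best ratio with $\tilde O(n)$ queries is determined, and adaptivity does not improve it.

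**Applications.** Suppose an index takes time $u(n)$ per point to build and $q(n)$ per query. Then the reduction takes time $\tilde O(n(q(n)+u(n)))$ outside $\mathcal A$. The index needs no updates and no protection against adaptive queries. Table 1 gives examples. Taking $\mathcal A$ to be the $(2+\epsilon)$-approximation of Cohen-Addad et al. (2025) gives ratio $(2+\epsilon)c$ for $k$-median in polynomial time. Any better value of $\alpha$ carries over.

| ANN method | Space | Factor $c$ | Time outside $\mathcal A$ |
|---|---|---|---|
| Andoni et al. (2017) | $\ell_2$ | any constant above 1 | $n^{1+1/(2c^2-1)+o(1)}$ |
| Andoni et al. (2017) | $\ell_1$ | any constant above 1 | $n^{1+1/(2c-1)+o(1)}$ |
| Indyk (2001) | $\ell_\infty$ | $O(\delta^{-1}\log\log\dim)$ | $n^{1+\delta}$ |

Table 1: Instances of Theorem 1 for fixed $\epsilon$ and $\delta$. We omit factors polynomial in the dimension, $\log n$ and the logarithm of the aspect ratio.

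An exact query can also be answered by a running minimum. So one pass over the pairwise distances, in any order and with $\tilde O(n)$ memory, determines a $(1+\epsilon)$-approximation to $\mathsf{OPT}_k$ for every $k$.

## 2 Preliminaries and definitions

Let $(\mathcal X,d)$ be a metric space and $P\subseteq\mathcal X$ a set of $n$ distinct points. Write $B(x,r)=\{y\in P:d(x,y)\le r\}$.

**Clustering.** For a set $C$ of centers and weights $w$ on $P$, let
$$\mathsf{COST}(C)=\sum_{v\in P}d(v,C)^z,\qquad \mathsf{COST}_w(C)=\sum_{v\in P}w(v)\,d(v,C)^z .$$
The cases $z=1$ and $z=2$ are $k$-median and $k$-means. For $1\le k<n$, $\mathsf{OPT}_k$ and $\mathsf{OPT}^*_k$ are the infima of $\mathsf{COST}(C)$ over sets of at most $k$ points of $P$ and of $\mathcal X$, respectively. Both are positive. Moving each center to its nearest data point shows $\mathsf{OPT}_k\le2^z\mathsf{OPT}^*_k$.

In a graph $H$, centers are vertices and $d_H$ is the shortest-path distance. The optimum with unit weights is $\mathsf{OPT}_k(H)$. If $\mathcal A$ is randomized, we assume it has been repeated so that it fails with probability $O(n^{-3})$.

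**Approximate Nearest Neighbour Oracles.** The algorithm knows only the names of the points.

**Definition 1** ($c$-ANN oracle). *Given $v\in P$ and a nonempty $S\subseteq P$, the oracle returns a point $y\in S$ with $d(v,y)\le c\,d(v,S)$, together with $d(v,y)$.*

The oracle may choose among valid answers adversarially, knowing the metric and all queries so far. It does not see the algorithm's private coins. For a randomized index, add its total failure probability to ours. Queries are *non-adaptive*, or form *one round*, if none depends on any answer.

## 3 Building the Neighbour Graph

An oracle can hide a near point behind points up to $c$ times farther. We arrange that it must show many such points in order to do so.

**Definition 2** ($K$-list). *A $K$-list of $v$ in $S$ is a set $N\subseteq S$ of at most $K$ points such that, for every $x\in S\setminus N$, the set $N$ has $K$ points within distance $c\,d(v,x)$ of $v$.*

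**Lemma 1.** *There is a random family of $O(K^2\log n)$ sets $F\subseteq P$ with the following property, with probability $1-n^{-10}$. For all $v$ and $S$, any valid answers to the queries $(v,F\cap S)$ yield a $K$-list of $v$ in $S$.*

---

**Algorithm 1** Neighbour graph

1. Set $\eta=\epsilon/30$, $\lambda=\lceil20\eta^{-1}\ln n\rceil$, $Q=4\lambda(6c/\eta^2)^z$ and $K=\lfloor4Q(1+\ln n)\rfloor+1$.
2. For $j=0,\dots,\lfloor\log_2n\rfloor$, put each point in $S_j$ with probability $\min(1,\lambda2^{-j})$, all independently.
3. For every $v$ and $j$, obtain a $K$-list $N_j(v)$ of $v$ in $S_j$.
4. **Output** the graph $H$ that joins each $v$ to each $y\in\bigcup_jN_j(v)$ by an edge of length $d(v,y)$.

---

Theorem 2 is proved in Appendix B. The idea is to fix a good solution and replace each center by a nearby point of $S_j$, where $2^j$ is about the size of its cluster. A member $v$ either lists this point, or lists $K$ others at most $c$ times farther. If one of those is served much more cheaply than $v$, then $v$ follows it. Otherwise the list consists of expensive points. These are few, so a small set hits all such lists. We make room for this set by closing the clusters that are cheapest to dissolve.

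## 4 Clustering with Ratio $c$

The factor 2 in Theorem 2 comes from replacing optimal centers by sampled points. To avoid it, a point must be able to see its optimal center. We can afford this for a weighted sample, in which a point of weight $w$ makes $\tilde O(w)$ queries.

### 4.1 Long lists

Lemma 1 is too expensive for large $K$. We use a weaker object, which certifies that many points are near without naming them.

**Definition 3** (Long list). *A long list of order $K$ for $v$ is a set $N(v)\subseteq P$, with known distances to $v$, and a number $R(v)\in[0,\infty]$, such that*

1. *$R(v)\le c\,d(v,x)$ for every $x\in P\setminus N(v)$, and*
2. *$R(v)=\infty$ or $|B(v,R(v))|\ge K$.*

**Lemma 2.** *For each $K$ there is a random family of $O(K\log^2n)$ sets, of total size $O(n\log^2n)$, with the following property, with probability $1-O(n^{-8})$. For every $v$, any valid answers to the queries from $v$ to these sets yield a long list of order $K$, in time $K\,\mathrm{polylog}\,n$.*

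### 4.2 The reduction

We write $O_c(\cdot)$ and $\lesssim$ to hide factors that depend only on $c,z,\alpha$ and are polynomial in $c$. Let $\kappa$ be a sufficiently large such factor, and set
$$\beta=\alpha(3c)^z,\qquad\kappa_0=9\alpha(4c)^z,\qquad\theta=\epsilon/\kappa,$$
$$L=\lceil\kappa\,\theta^{-4z-2}\ln n\rceil,\qquad K_0=\lceil80\kappa_0L\,\theta^{-z-1}\ln n\rceil .$$

---

**Algorithm 2** Clustering from one round of queries

*Queries, submitted in this order:*

1. Run Algorithm 1 with $\epsilon=1$ to obtain $H$.
2. Each $v$ independently draws $J_v\in\{0,\dots,\lfloor\log_2n\rfloor\}$ with $\Pr[J_v\ge j]=2^{-j}$. It obtains a long list $(N(v),R(v))$ of order $K_02^{J_v}$.

*Computation for a given $k$:*

3. Run $\mathcal A$ on $H$, and pad its solution to a set $A$ of $k$ centers. Let $\sigma(v)$ be the center nearest to $v$ in $H$. Set $e(v)=d_H(v,\sigma(v))$, $D=\sum_ve(v)^z$, $P_a=\sigma^{-1}(a)$ and $m_a=|P_a|$.
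4. Let $\tau$ be the first of $1,2,4,\dots$ such that $\tau\ge k$, or such that the solution of $\mathcal A$ with $k-\tau$ centers costs more than $2^z\beta D$ in $H$. Set $f=D/\tau$ and $h=\lfloor\theta\tau/2\rfloor$.
5. Set $r_a=(f/m_a)^{1/z}$ and $s(v)=\max(e(v),r_{\sigma(v)})$. Let $p_v$ be the smallest power of $1/2$ that is at least $\min(1,Ls(v)^z/f)$. Set $w(v)=1/p_v$ if $2^{J_v}\ge1/p_v$, and $w(v)=0$ otherwise.
6. Form $G$ from $H$ by adding a vertex $\star$ of weight $\lceil3\alpha c^z\tau n\theta^{-z}\rceil$. Join each $v\in P$ with $w(v)>0$ to the points of $N(v)$, at their true distances. If $R(v)<\infty$, also join it to $\star$ with length $R(v)+\theta s(v)$.
7. Run $\mathcal A$ on $(G,w)$ with $k-h+1$ centers. Let $C$ be the centers other than $\star$, and set $b(y)=d_G(y,C\cup\{\star\})$.
8. Draw $h$ points of $P$ independently, with probabilities proportional to $b(y)^z$. **Output** the union $C'$ of these points and $C$.

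---

If $\star$ has no edges, we omit it and ask for one center fewer. The analysis is unchanged.

The following lemmas are for a fixed $k$. They assume that Theorem 2, Lemma 2 and the calls to $\mathcal A$ succeed. Their proofs are in Appendix C.

A standard coreset draws about $k$ points in proportion to their cost. We draw only $\tilde O(\tau)$ such points, plus a few per cluster, so that the lists are long enough. This suffices because every good solution nearly agrees with $A$ outside $\tilde O(\tau)$ centers.

**Lemma 3** (Coreset). *With probability $1-O(n^{-3})$:*

1. *$\sum_{v\in P_a}w(v)\in[(1-\theta)m_a,(1+\theta)m_a]$ for every $a\in A$;*
2. *$\sum_{v\in P}w(v)e(v)^z\le2D$;*
3. *$|\mathsf{COST}_w(X)-\mathsf{COST}(X)|\lesssim\theta D$ for every $X\subseteq P$ with $|X|\le k$ and $\mathsf{COST}(X)\le\kappa_0D$.*

**Lemma 4.** *If Lemma 3 holds, then $(G,w)$ has a solution with $k-h+1$ centers and cost at most $c^z\mathsf{OPT}_k+O_c(\theta D)$.*

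The vertex $\star$ is not a real center. The last lemma shows that the $h$ random centers make up for this.

**Lemma 5.** *If Lemma 3 holds, then $|C'|\le k$ and $\sum_{y\in P}b(y)^z\le\kappa_0D$. Moreover, with probability $1-n^{-9}$, we have $d(y,C')\le b(y)$ for every $y\in P$.*

## 5 Lower Bound

The hard input has about $k$ points at mutual distance $2c$, except for a small hidden group at mutual distance 2. All these distances are within a factor $c$ of each other. The oracle can therefore answer in a way that reveals only one of them per query. An algorithm that misses the group pays $(2c)^z$ for each ordinary point that it leaves out. Appendix D gives the details.

## 6 Conclusion

For constant $c$, large $k$ and nearly linearly many queries, a $c$-ANN oracle costs exactly a factor $c$ in $k$-median clustering, and one round of queries is enough. We have not optimized the logarithmic factors, which are large. We do not know whether the polynomial dependence of the number of queries on $c$ is necessary.

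## A Lists

*Proof of Lemma 1.* Draw $\lceil3K(K+10)\ln n\rceil$ sets $F$, each containing each point independently with probability $1/K$. Fix a point $x$ and a set $M\subseteq P\setminus\{x\}$ with $|M|<K$. One $F$ contains $x$ and avoids $M$ with probability at least $\frac1K(1-\frac1K)^{K-1}\ge\frac1{3K}$. There are at most $n^K$ pairs $(x,M)$. So with probability $1-n^{-10}$, every pair has such an $F$.

The point $v$ queries every nonempty $F\cap S$. It keeps the $K$ nearest distinct points returned, or all of them if there are fewer. Suppose $x\in S$ is not kept. If $x$ was returned, then $K$ kept points lie within $d(v,x)$ of $v$.

Otherwise, let $M$ be the set of returned points within $c\,d(v,x)$ of $v$. If $|M|<K$, some $F$ contains $x$ and avoids $M$. The answer for this $F$ is within $c\,d(v,x)$, so it lies in $M$, a contradiction. Hence $|M|\ge K$, and the $K$ kept points are within $c\,d(v,x)$. ∎

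*Proof of Lemma 2.* Fix a balanced binary tree with leaf set $P$, and identify each node with its set of leaves. For each depth, repeat the following $\lceil10\log_2n\rceil$ times: assign the nodes of that depth independently and uniformly to $2K$ buckets. Each nonempty bucket, viewed as the union of its nodes, is a set of the family.

Let $N(v)$ be the set of all points returned to $v$. For a node $U$, let $\mathrm{est}(U)$ be the largest distance returned for a bucket to which $U$ was assigned. Let $R(v)$ be the minimum of $\mathrm{est}(U)$ over the maximal nodes $U$ disjoint from $N(v)$, or $\infty$ if there are none. These nodes are children of ancestors of $N(v)$, which gives the time bound.

Every $x\notin N(v)$ lies in such a node $U$, and $\mathrm{est}(U)\le c\,d(v,x)$. This is property 1.

For property 2, let $Y$ consist of the $\min(n,K-1)$ points nearest to $v$. In one repetition, a fixed node $U$ shares its bucket with another node meeting $Y$ with probability at most $1/2$. So with probability $1-O(n^{-8})$, every pair $(v,U)$ has a repetition with no such collision. If $U$ is disjoint from $N(v)$, the answer $y$ in that repetition lies in another node of the bucket, so $y\notin Y$. Then $Y\cup\{y\}$ consists of $K$ points within distance $d(v,y)\le\mathrm{est}(U)$ of $v$. ∎

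## B Building the Neighbour Graph

*Proof of Theorem 2.* The size bounds follow from Lemma 1. The first inequality holds because $d_H\ge d$.

Fix $k$ and a solution in $\mathcal X$ of cost $\Lambda\le(1+\eta)\mathsf{OPT}^*_k$. Let its nonempty clusters be $P_1,\dots,P_{k'}$, with centers $o_i$ and sizes $m_i$. Let $j_i=\lfloor\log_2m_i\rfloor$. For $v\in P_i$ put
$$\phi(v)=d(v,o_i),\qquad\delta_i=\Big(\frac1{m_i}\sum_{y\in P_i}\phi(y)^z\Big)^{1/z},\qquad\psi(v)=c\big(\phi(v)+(1+\eta)\delta_i\big).$$
With $\|\cdot\|$ the $\ell_z$ norm over $P$, we have $\|\psi\|\le(2+\eta)c\Lambda^{1/z}$.

**Properties of the samples.** For $0\le t\le k'$ let $f_t=\eta^z\Lambda/(t+1)$. The following hold with probability $1-O(n^{-9})$.

- **(S1)** Each $P_i\cap S_{j_i}$ contains a point $x_i$ with $\phi(x_i)\le(1+\eta)\delta_i$.
- **(S2)** For each $t$, at most $2Q(t+1)$ pairs $(y,j)$ satisfy $y\in S_j$ and $2^{-j}<(2\psi(y)/\eta)^z/f_t$.
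- **(S3)** For each $i$, at most $2Q$ pairs $(y,j)$ satisfy $y\in P_i\cap S_j$ and $2^{-j}<(4c/\eta)^z2^{-j_i}$.

For (S1), Markov's inequality shows that at least $\eta m_i/2$ points of $P_i$ qualify. All are missed with probability at most $\exp(-\lambda\eta/2)\le n^{-10}$.

For the other two, note that $\sum_{j:2^{-j}<a}2^{-j}\le2a$. The expected count in (S2) is therefore at most $2\lambda(2\|\psi\|/\eta)^z/f_t\le Q(t+1)$. In (S3) it is at most $4\lambda(4c/\eta)^z\le Q$. Both counts are sums of independent indicators, so Chernoff's bound and a union bound apply. The rest of the proof is deterministic.

**Closing clusters.** Let $\rho_i$ be the distance from $o_i$ to its $K$-th nearest point in $S_{j_i}$, or $\infty$ if there is none. Number the clusters so that $\pi_i=m_i\rho_i^z$ is nondecreasing. Let $t$ be the largest index with $t\pi_t\le\eta^z\Lambda$, or $0$ if there is none. Set $f=f_t$ and $s_j=(f2^{-j})^{1/z}$.

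We have $\pi_i\le2f$ for $i\le t$, and $\pi_i>f$ for $i>t$. Hence
$$\rho_i\le2s_{j_i}\quad(i\le t),\qquad\rho_i>s_{j_i}/2\quad(i>t).$$
Give $v\in P_i$ the budget $b(v)=\psi(v)$ if $i>t$, and $b(v)=\psi(v)+2cs_{j_i}$ if $i\le t$. Since $m_is_{j_i}^z\le2f$,
$$\|b\|\le\|\psi\|+2c(2tf)^{1/z}\le(2+5\eta)c\Lambda^{1/z}.$$

Call $v\in P_i$ *anchored* if $i>t$ and $x_i\in N_{j_i}(v)$, and *crowded* otherwise. By (S1), $c\,d(v,x_i)\le\psi(v)$. We claim that for crowded $v\in P_i$,
$$N_{j_i}(v)\text{ consists of }K\text{ points within }b(v)\text{ of }v,\quad\text{and}\quad s_{j_i}\le4b(v).\tag{1}$$

If $i>t$, then $x_i$ is not listed, so the list has $K$ points within $\psi(v)$. This gives $s_{j_i}/2<\rho_i\le\phi(v)+\psi(v)\le2b(v)$.

If $i\le t$, then $S_{j_i}$ has $K$ points within $\phi(v)+\rho_i$ of $v$. Either all are listed, or Definition 2 gives $K$ listed points within $c(\phi(v)+\rho_i)$. In both cases the distances are at most $b(v)$. The bound on $s_{j_i}$ holds by the definition of $b$.

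**Opening centers.** Let $Y_j=\{y\in S_j:b(y)>\eta s_j\}$ and $Y=\bigcup_jY_j$. Suppose $y\in Y_j\cap P_i$. Then either $\psi(y)>\eta s_j/2$, or $i\le t$ and $2cs_{j_i}>\eta s_j/2$. The first case is counted in (S2) and the second in (S3). So $|Y|\le4Q(t+1)$.

Consider the lists in (1) that lie entirely in $Y$. There are at most $n$. Greedily choosing points of $Y$ hits at least a $K/|Y|$ fraction of the remaining lists at each step. If there is any such list, then $|Y|\ge K$, and we obtain a hitting set $E$ with
$$|E|\le\frac{|Y|}K(1+\ln n)<t+1 .$$
If there is none, take $E=\emptyset$. In both cases $C=E\cup\{x_i:i>t\}$ has at most $k$ points.

**Cost.** We show $d_H(v,C)\le b(v)/(1-4\eta)$ by induction on $b(v)$. This is immediate if $v$ is anchored, or if $v$ is crowded and its list meets $E$. Otherwise $v\in P_i$ lists some $y\in S_{j_i}\setminus Y$. By (1), $b(y)\le\eta s_{j_i}\le4\eta b(v)<b(v)$. Therefore
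$$d_H(v,C)\le b(v)+\frac{4\eta b(v)}{1-4\eta}=\frac{b(v)}{1-4\eta}.$$
It follows that
$$\mathsf{OPT}_k(H)^{1/z}\le\frac{(2+5\eta)(1+\eta)}{1-4\eta}\,c\,(\mathsf{OPT}^*_k)^{1/z}\le(2+30\eta)\,c\,(\mathsf{OPT}^*_k)^{1/z}.$$
A union bound over $k$ completes the proof. ∎

## C Clustering with Ratio $c$

By Theorem 2, $\mathsf{OPT}_k\le D\le\beta\,\mathsf{OPT}_k$. Step 4 gives two further facts.

- **(T1)** If $\tau<k$, then $\mathsf{OPT}_{k-\tau}>2^zD$.
- **(T2)** If $\tau\ge2$, then $\mathsf{OPT}_{k-\tau/2}\lesssim D$.

Since $s(v)^z/f\ge1/n$, we have $1/p_v\le n$. Condition on steps 1, 3 and 4, which do not depend on the levels $J_v$. The weights $w(v)$ are then independent with mean 1. Also $p_v\le2Ls(v)^z/f$, so
$$w(v)>0\text{ and }R(v)<\infty\quad\Longrightarrow\quad|B(v,R(v))|\ge\frac{K_0}{p_v}\ge\frac{K_0f}{2Ls(v)^z}.\tag{2}$$

*Proof of Theorem 1.* By Chernoff's bound, with probability $1-O(1/n)$ the number of points with $J_v\ge j$ is $O(n2^{-j}+\log n)$ for every $j$. Then $\sum_v2^{J_v}=O(n\log n)$. The algorithm gives up otherwise. With Lemmas 1 and 2, this gives the bounds on queries, set sizes and time.

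By Lemma 5, $|C'|\le k$ and $\mathsf{COST}(C')\le\kappa_0D$, so Lemma 3 applies to $C'$. Using Lemmas 3, 5 and 4 in turn,
$$\mathsf{COST}(C')\le\mathsf{COST}_w(C')+O_c(\theta D)\le\sum_{v\in P}w(v)b(v)^z+O_c(\theta D)\le\alpha c^z\mathsf{OPT}_k+O_c(\theta D).$$
Since $D\lesssim\mathsf{OPT}_k$, the error is at most $\epsilon\,\mathsf{OPT}_k$ for large $\kappa$. A union bound over $k$ completes the proof. ∎

It remains to prove the three lemmas. Call $a\in A$ *isolated* if $d(a,A\setminus\{a\})>r_a$ and $|B(a,r_a/3)|\le2m_a$.

**Lemma 6.** *At most $(3+2^z)\tau$ centers are not isolated. The balls $B(a,r_a/3)$ of isolated centers are disjoint.*

*Proof.* Suppose $3\tau$ centers fail the first condition. Join each of them to its nearest other center. Each component of this graph has at most one cycle, so the graph is 3-colourable. We can therefore choose $\tau$ of these centers so that no chosen center points to another. Delete them and send their points along the edges. By Minkowski's inequality, the cost is at most $(D^{1/z}+(\tau f)^{1/z})^z=2^zD$. This contradicts (T1).

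Centers that satisfy the first condition have disjoint balls $B(a,r_a/3)$. If such a ball has more than $2m_a$ points, then more than $m_a$ of them have $\sigma(v)\ne a$, and hence $e(v)\ge r_a/2$. These points contribute at least $2^{-z}f$ to $D$. So there are at most $2^z\tau$ such balls. ∎

*Proof of Lemma 3.* For a function $g$ on $P$, write $\mathrm{dev}(g)=\sum_v(w(v)-1)g(v)$. Let $M=(2/\theta)^z$. Only points with $p_v<1$ contribute to $\mathrm{dev}(g)$. They satisfy $e(v)^z/p_v\le f/L$ and $1/p_v\le m_{\sigma(v)}/L$. Bernstein's inequality gives two bounds for a fixed $g$.

- **(B1)** Suppose $|g(v)|\le Me(v)^z$ for all $v$. The terms are at most $Mf/L$ in absolute value, and the variance is at most $M^2Df/L$. So $|\mathrm{dev}(g)|\le\theta D$, except with probability $2\exp(-\theta^2L\tau/(3M^2))$.
- **(B2)** Suppose $g$ is supported on $P_a$ and $|g|\le M\gamma$. The terms are at most $M\gamma m_a/L$, and the variance is at most $M^2\gamma^2m_a^2/L$. So $|\mathrm{dev}(g)|\le\theta m_a\gamma$, except with probability $2\exp(-\theta^2L/(3M^2))$.

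Parts 1 and 2 follow by taking $g$ to be the indicator of $P_a$, and $g=e^z$.

**Rounding a solution.** Let $X$ be as in part 3. Since $d(a,X)\le e(v)+d(v,X)$ for $v\in P_a$,
$$\sum_am_a\,d(a,X)^z\lesssim D.\tag{3}$$
Call an isolated center $a$ *regular* if $B(a,r_a/3)$ contains exactly one point $x_a$ of $X$, and $\delta_a:=d(a,x_a)\le\theta^2r_a$. In that case $\delta_a=d(a,X)$.

Let $n_0$ count the centers that are not isolated or have $d(a,X)>\theta^2r_a$. By Lemma 6 and (3), $n_0\lesssim\tau\theta^{-2z}$. The other $k-n_0$ centers have disjoint balls, each meeting $X$. As $|X|\le k$, at most $n_0$ of these balls contain two or more points of $X$. So all but at most $T$ centers are regular, for some $T\lesssim\tau\theta^{-2z}$ that does not depend on $X$.

Obtain $\bar X$ from $X$ by replacing $x_a$ with $a$ for every regular $a$. The set $\bar X$ omits at most $T$ points of $A$ and has at most $T$ other points. There are therefore at most $(n+1)^{2T}$ possibilities for $\bar X$.

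**Comparing $X$ with $\bar X$.** For regular $a$, define the *core* $I_a=\{v\in P_a:e(v)\le\delta_a/\theta\}$. It lies within $\theta r_a$ of $a$. All points of $X\setminus\{x_a\}$ and of $\bar X\setminus\{a\}$ are farther than $r_a/3$ from $a$. Hence for $v\in I_a$, we have $d(v,X)=d(v,x_a)$ and $d(v,\bar X)=d(v,a)$.

Put $u(v)=e(v)+d(\sigma(v),X)$, so that $d(v,X)\le u(v)$. We claim that
$$|d(v,X)-d(v,\bar X)|\le\theta u(v)\qquad\text{for every }v\text{ outside the cores}.\tag{4}$$
If the two distances differ, the smaller is attained at $x_a$ or at $a$ for some regular $a$. The difference is then at most $\delta_a$. If $\sigma(v)=a$, then $\delta_a<\theta e(v)$. Otherwise
$$r_a<d(a,\sigma(v))\le e(v)+d(v,X)+\delta_a\le2u(v)+\theta^2r_a,$$
so $\delta_a\le\theta^2r_a\le4\theta^2u(v)$. This proves (4).

Let $\Delta_a=d(a,\bar X)$. It is zero for regular $a$. For other $a$, applying (4) to $v=a$ gives $\Delta_a\le2d(a,X)$.

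**Decomposing the cost.** For $v\in P_a$, define:

- $g_0(v)=\Delta_a^z$;
- $g_1(v)=d(v,\bar X)^z-\Delta_a^z$ if $e(v)>\theta\Delta_a$, and $g_1(v)=0$ otherwise;
- $g_2(v)=d(v,x_a)^z-d(v,a)^z$ if $a$ is regular and $v\in I_a$, and $g_2(v)=0$ otherwise.

When $e(v)\le\theta\Delta_a$, we have $|d(v,\bar X)^z-\Delta_a^z|\lesssim\theta\Delta_a^z$. Together with (4), this gives
$$d(v,X)^z=g_0(v)+g_1(v)+g_2(v)+g_3(v),\qquad|g_3(v)|\lesssim\theta u(v)^z .$$

Each of the four deviations is $O_c(\theta D)$, simultaneously for all $X$.

- For $g_0$, use part 1 and (3).
- The function $g_1$ depends only on $\bar X$, and $|g_1(v)|\le Me(v)^z$. By the choice of $L$, (B1) survives a union bound over the $(n+1)^{2T}$ sets $\bar X$.
- For regular $a$, the restriction of $g_2$ to $P_a$ depends only on the pair $(a,x_a)$, and it is bounded by $M\delta_a^z$. Applying (B2) to all $n^2$ pairs gives $|\mathrm{dev}(g_2)|\le\theta\sum_{a\text{ regular}}m_a\delta_a^z$. Now use (3).
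- For $g_3$, parts 1 and 2 and (3) give $\sum_v(w(v)+1)u(v)^z\lesssim D$. ∎

*Proof of Lemma 4.* We first find $X\subseteq P$ with $k-h$ points and cost at most $\mathsf{OPT}_k+O_c(\theta D)$. Let $X^*$ be an optimal set of $k$ data points. If $h=0$, take $X=X^*$.

Otherwise, (T2) gives a set $A'$ of at most $k-\tau/2$ points with cost $O_c(D)$. For each point of $A'$, mark its nearest point of $X^*$. At least $\tau/2$ points of $X^*$ stay unmarked. Every $v$ is within $2d(v,A')+d(v,X^*)$ of a marked point, and the $z$-th powers of these bounds sum to $O_c(D)$. Delete the $h$ unmarked centers whose clusters contribute least to this sum. They contribute at most a fraction $h/(\tau/2)\le\theta$ of it. This gives $X$.

Now use the centers $X\cup\{\star\}$ in $G$. Consider $v\in P$ with $w(v)>0$. If its nearest point of $X$ lies in $N(v)$, then it is within $d(v,X)$ of a center in $G$. Let $V$ be the set of the remaining points of positive weight. Each $v\in V$ has $R(v)\le c\,d(v,X)$, so it is within $c\,d(v,X)+\theta s(v)$ of $\star$.

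We claim that $\sum_{v\in V}w(v)s(v)^z\lesssim D$. Write $a=\sigma(v)$. There are three cases.

- Points with $s(v)=e(v)$ contribute at most $2D$.
- Points with $s(v)=r_a$ and $a$ not isolated contribute at most $2m_ar_a^z=2f$ for each such $a$. By Lemma 6, the total is $O_c(D)$.
- Suppose $s(v)=r_a$ and $a$ is isolated. By (2), $|B(v,R(v))|\ge K_0m_a/(2L)>2m_a$. So this ball is not contained in $B(a,r_a/3)$, and $r_a<3(e(v)+c\,d(v,X))$. By Lemma 3, these points contribute $O_c(D)$.

By Minkowski's inequality, the cost in $G$ is at most $c^z\mathsf{COST}_w(X)+O_c(\theta D)$. Lemma 3 bounds this by $c^z\mathsf{OPT}_k+O_c(\theta D)$. ∎

*Proof of Lemma 5.* For large $\kappa$, Lemma 4 shows that the solution in step 7 costs at most $2\alpha c^zD$. Every edge at $\star$ has length at least $\theta(f/n)^{1/z}$. A solution without $\star$ would therefore cost at least $3\alpha c^zD$. So $\star$ is a center, and $|C'|\le k$.

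For $v\in P_a$ we have $b(a)\le e(v)+b(v)$. Averaging with the weights $w$ and using Lemma 3,
$$\sum_am_ab(a)^z\le2\cdot2^z\sum_{v\in P}w(v)\big(e(v)^z+b(v)^z\big)\le8\alpha(2c)^zD .$$
Since $b(y)\le e(y)+b(\sigma(y))$, it follows that $\sum_yb(y)^z\le\kappa_0D$.

Call a neighbour $v$ of $\star$ *exposed* if every $y\in B(v,R(v))$ has $b(y)\ge\theta s(v)$. By (2), one draw in step 8 lands in the ball of an exposed point with probability at least
$$\frac{K_0f\theta^z}{2L\kappa_0D}\ge\frac{40\ln n}{\theta\tau}.$$
If $h=0$, then $\theta\tau<2$ and this bound exceeds 1, so no point is exposed. If $h\ge1$, then $h\ge\theta\tau/4$, and each such ball is missed with probability at most $n^{-10}$. Assume that all are hit.

We show $d(y,C')\le b(y)$ by induction on $b(y)$. Follow a shortest path in $G$ from $y$ to $C\cup\{\star\}$. Edges not at $\star$ have their true lengths, so we are done if the path ends in $C$. Otherwise its last edge joins some $v$ to $\star$, and
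$$b(y)\ge d(y,v)+R(v)+\theta s(v).$$
If $v$ is exposed, then $d(v,C')\le R(v)$. If not, some $y'\in B(v,R(v))$ has $b(y')<\theta s(v)\le b(y)$. Induction then gives $d(v,C')\le R(v)+\theta s(v)$. In both cases $d(y,C')\le b(y)$. ∎

## D Lower Bound

*Proof of Theorem 3.* Take $m=2$ for the first claim and $m=\lceil2/\epsilon\rceil$ for the second. Split $P$ into a set $V$ of $k+m-2$ points and a nonempty set $Z$. Distances inside $Z$ are all equal and tiny. Distances between $Z$ and other points are all equal and huge.

Choose a hidden set of $m$ points of $V$ uniformly at random. Hidden points are at distance 2 from each other, and all other distances in $V$ are $2c$. The space also contains a point $o\notin P$, at distance 1 from the hidden points and $2c$ from the rest of $V$. This is a metric.

Open one point of $Z$, the $k-2$ non-hidden points of $V$, and $o$. This shows $\mathsf{OPT}^*_k\le m+\xi$, where $\xi>0$ is as small as we like. For $m=2$, opening a hidden point instead of $o$ shows $\mathsf{OPT}_k\le2^z+\xi$.

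Let the *null metric* be the same metric with no hidden set. The oracle returns the nearest neighbour in the null metric, breaking ties by name, and reports its true distance. This is a valid $c$-ANN answer. It differs from the answer in the null metric only if the query point and the returned point are distinct and both hidden.

Fix the coins of an algorithm that makes at most $q\le k^2/(10m^2)$ queries, and consider its run on the null metric. This run does not depend on the hidden set. The true run differs from it with probability at most $qm^2/(k(k-1))<1/5$.

If the output of the null run misses $Z$, its cost is huge. Otherwise it omits at least $m-1$ points of $V$. Fix $m-1$ of them. The probability that one of them is hidden is at most $m^2/k\le1/10$. So with probability more than $1/2$, the algorithm pays at least $(m-1)(2c)^z$.

For small $\xi$, this exceeds $(1-\epsilon)c^z(2^z+\xi)$ when $m=2$, and $(1-\epsilon)(2c)^z(m+\xi)$ when $m\ge2/\epsilon$. By averaging, some fixed hidden set makes the algorithm fail with probability more than $1/2$. ∎
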